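# Speedup Bounds for DAG Dispatching on Reservations of Unequal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical scheduling executes a directed-acyclic-graph (DAG) job inside $m$ reservations, each of which delivers its budget at unknown times before the deadline. The provisioning rule of parallel path progression uses two subtask priorities and only admits budgets that are at least as large as the longest path.

This paper determines how much these choices cost when the budgets are prescribed and arbitrary. We allow preemption and migration, break priority ties arbitrarily, and call an instance feasible if a clairvoyant dispatcher completes it under every admissible supply. The parallel path progression rule then has speedup factor $\sqrt m+O(1)$. The best factor with $k$ priority levels is $\Theta(m^{1/(2k)})$. With unrestricted fixed priorities it is exactly $2-1/m$, attained by a polynomial-time test. No deterministic online dispatcher has a factor below $3/2$ for all $m$, or below $2$ if it does not know the budgets. Matching the clairvoyant dispatcher on each individual supply is much harder: it requires speed $\Omega(m^{1/3})$, even if the DAG and the budgets are known.

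## I. Introduction

Reservations separate the scheduling of a parallel real-time task from that of its competitors. A lower level guarantees each reservation a budget before the deadline. A dispatcher on the upper level assigns subjobs to whichever reservations are currently running. The provisioning problem asks which budgets suffice, however the lower level places them.

For a DAG with volume $C$ and longest path volume $L$, Ueter et al. [2] showed that budgets $E_1,\dots,E_m$ suffice if $\sum_p E_p\ge C+(m-1)L$. They observed that a budget below $L$ never helps to meet this condition. They also proposed unequal budgets as a research direction, because these can be easier to pack onto processors. Parallel path progression [1] generalizes the condition from one path to $n$ paths by means of two priority levels, and keeps the requirement $E_p\ge L$.

For equal budgets, feasibility implies $L\le E_1$ and $C\le mE_1$, so these conditions lose a factor of at most $2-1/m$. In contrast, we consider budgets that are dictated by the platform, such as the capacities left over by other tasks. Most of the service may then lie in reservations shorter than $L$. To our knowledge, no constant-factor guarantee was known for this setting.

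**Contributions.**

- In Section III, we give a test that is sufficient for every budget vector and necessary up to speed $2-1/m$. No fixed-priority assignment has a better factor.
- In Section IV, we prove that the best factor with $k$ priority levels lies between $m^{1/(2k)}-4$ and $2m^{1/(2k)}+2$. A constant factor thus takes $\Theta(\log m)$ levels. The condition of [1] and its two-level prioritization have factor $\sqrt m+O(1)$, whereas the best use of two levels achieves $\Theta(m^{1/4})$.
- In Section V-A, we consider arbitrary deterministic online dispatchers. As $m$ grows, we obtain lower bounds of $2$ without knowledge of the budgets, which is tight, and $3/2$ with it.
- In Section V-B, we require the dispatcher to succeed under each supply under which a clairvoyant one does. This needs speed $\Omega(m^{1/3})$, already for series-parallel DAGs and two budget sizes. Speed $1+\sqrt m$ suffices.

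## II. Task Model and Problem Description

As in [1], each instance of a reservation system serves one job. We therefore consider a single job with arrival time $0$ and deadline $D$.

**DAG.** The job is a DAG $G$ on a finite set $V$ of subtasks with worst-case execution times $vol(v)>0$. A subjob is *pending* if it is unfinished and all its predecessors have finished. A *path* leads from a source to a sink. Let $C=vol(V)$, and let $L$ be the largest path volume.

**Reservations.** An ordinary reservation system has budgets $D\ge E_1\ge\dots\ge E_m\ge0$. A *supply* assigns to each reservation $p$ a finite union of intervals in $[0,D)$ of total length $E_p$, during which $p$ *serves*. Let $m(t)$ be the number of reservations serving at time $t$. With $y^+=\max\{y,0\}$, define
$$f(x)=\sum_{p=1}^m (E_p-x)^+ .$$
This function is continuous and non-increasing, and it is strictly decreasing on $[0,E_1]$.

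**Dispatching.** A schedule at speed $s$ executes at most $m(t)$ pending subjobs at time $t$, each at rate $s$. Preemption and migration are free. An *online dispatcher* is deterministic and knows $G$, $vol$, $m$, $D$, the budgets, and the supply up to the present. It is *budget-oblivious* if it is not told the budgets. *List-FP* uses fixed priorities $\Pi(v)$ and executes the $m(t)$ pending subjobs of highest priority, or all of them if there are fewer. As in [1], ties may be broken arbitrarily.

**Definition 1 (Feasibility and Speedup).** An instance, consisting of a DAG and a reservation system, is *feasible* if for every supply some unit-speed schedule completes the job by $D$. A dispatcher *serves* the instance at speed $s$ if it completes the job by $D$ under every supply and every tie-breaking. The *speedup factor* of a dispatcher, or of a test, is the infimum of the speeds at which it serves, or accepts, all feasible instances with $m$ reservations.

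Feasibility refers to the worst-case execution times, and all lower bounds use exactly these times.

**Parallel Path Progression.** The method of [1] selects a collection $\psi$ of $n\le m$ paths. In its two-level form, the subtasks on these paths get the low priority and the remaining set $V_s^c(\psi)$ gets the high priority. Theorem 12 of [1] accepts an instance if all $E_p\ge L$ and
$$(m-n+1)L+vol(V_s^c(\psi))+(n-1)D\le\sum_{p=1}^m E_p. \tag{1}$$
In its favor, we allow this test to be applied to any nonempty subset of the reservations. At speed $s$, all volumes are divided by $s$.

## III. Path-Aware Provisioning for Arbitrary Budgets

A reservation that is too short for the longest path can still be useful for subtasks that lie only on short paths. We turn this observation into a sufficient condition and then show that the condition is nearly necessary.

### A. Sufficient Condition

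For a path $\pi$, let $H(\pi)=\{v\in V:\Pi(v)\ge\min_{u\in\pi}\Pi(u)\}$. Note that $\pi\subseteq H(\pi)$. The following proof adapts the envelope argument of [1], [3], [4].

**Theorem 2 (Provisioning).** List-FP serves an instance at speed $s$, even if subjobs complete early, provided that $L\le sE_1$ and every path $\pi$ satisfies
$$s\,f\big(vol(\pi)/s\big)\ \ge\ vol(H(\pi))-vol(\pi). \tag{2}$$

*Proof.* Suppose that the job is unfinished at $D$. Start from a subjob pending at $D$ and repeatedly move to a predecessor that finished last, until a source is reached. At every time in $[0,D)$, exactly one subjob of this *envelope* is pending. Extend the envelope to a path $\pi$.

**Busy Times.** Let $x$ be the total time during which an envelope subjob executes. The last envelope subjob is unfinished, so $x<vol(\pi)/s\le E_1$.

**Non-Busy Times.** At all other times, every serving reservation executes a subjob whose priority is at least that of the waiting envelope subjob. That subjob lies in $H(\pi)$. It does not lie on $\pi$, since two subjobs of a path are never pending together. Reservation $p$ serves for at least $(E_p-x)^+$ of these times. Hence
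$$vol(H(\pi))-vol(\pi)\ \ge\ s f(x)\ >\ s f(vol(\pi)/s),$$
contradicting (2). ∎

**Definition 3 (Longest Path First).** Let $\ell(v)$ be the largest volume of a path through $v$, and let
$$U(x)=vol(\{v\in V:\ell(v)\ge x\}).$$
*LPF* is List-FP with $\Pi=\ell$.

He et al. [4] proposed this priority rule for dedicated processors. It is budget-oblivious.

**Corollary 4 (LPF Test).** LPF serves an instance at speed $s$ if $L\le sE_1$ and
$$\sum_{p=1}^m(sE_p-x)^+\ \ge\ U(x)-x\qquad\text{for all }x\in\{\ell(v):v\in V\}. \tag{3}$$

*Proof.* For a path $\pi$, let $x=\min_{v\in\pi}\ell(v)$. Then $vol(\pi)\le x\le sE_1$ and $vol(H(\pi))=U(x)$. The function $y\mapsto y+sf(y/s)$ is non-increasing on $[0,sE_1]$. By (3), its value at $vol(\pi)$ is therefore at least $U(x)$, which is (2). ∎

Two longest-path computations yield all values $\ell(v)$, so the test takes polynomial time.

### B. Necessary Condition and Speedup

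**Lemma 5 (Necessary Condition).** Every feasible instance satisfies $L\le E_1$, $C\le f(0)$, and
$$U(x)\le 2f(x/2)=\sum_{p=1}^m(2E_p-x)^+\qquad\text{for all }x\ge0.$$

*Proof.* We use only two supplies. Reservation $p$ serves during $[0,E_p)$ in the *early* supply and during $[D-E_p,D)$ in the *late* supply. The early supply gives the first two inequalities.

Let $pre(v)$ and $post(v)$ be the largest volumes of a chain of proper ancestors and of proper descendants of $v$, respectively. Identify the work of $v$ with the interval $[0,vol(v)]$. Give its point $y$ the *depth* $pre(v)+y$ and the *height* $vol(v)-y+post(v)$. These two numbers sum to $\ell(v)$.

At unit speed, work of depth at least $z$ cannot be executed before time $z$. From then on, the early supply provides $f(z)$ service. So there is at most $f(z)$ such work. Work of height at least $z$ must be executed by time $D-z$, and the late supply bounds its amount by $f(z)$ as well.

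If $\ell(v)\ge x$, then every point of $v$ has depth or height at least $x/2$. Taking $z=x/2$ proves the claim. ∎

**Theorem 6 (Fixed Priorities).** Every feasible instance passes the LPF test at speed $2-1/m$. For every $m$, there is a feasible instance that no fixed-priority assignment serves at any lower speed.

*Proof.* **Upper Bound.** Let $s=2-1/m$ and $T=\sum_pE_p$. Lemma 5 gives $L\le sE_1$. If $T\le mx$, then by Lemma 5,
$$\sum_p(sE_p-x)^+\ \ge\ \sum_p(2E_p-x)^+-T/m\ \ge\ U(x)-x .$$
If $T>mx$, then
$$\sum_p(sE_p-x)^+\ \ge\ T+(1-1/m)T-mx\ \ge\ T-x\ \ge\ U(x)-x,$$
because $T\ge C\ge U(x)$.

**Lower Bound.** Take $m$ independent unit subtasks, $m$ unit budgets, and $D=2$. Giving each subtask its own reservation shows feasibility. For $s<1$ the total service is too small, so let $1\le s<2-1/m$. Let $z$ have the lowest priority and lose all ties.

Divide $[0,1/s)$ into $m$ equal slots, and let reservation $p$ serve in all but the $p$-th. The other $m-1$ subjobs occupy all of this service. Then let all reservations serve together for their remaining $1-(m-1)/(ms)$ time units. Subjob $z$ receives only $s-(m-1)/m<1$ work. ∎

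### C. Example

The running example of [1] has $D=16$ and subtasks $v_1,\dots,v_9$ of volumes $3,3,1,1,2,3,2,2,1$. Its edges are $v_1\to v_2\to v_3$, $v_1\to v_4\to v_5\to v_6$, $v_1\to v_7\to v_8$, and $v_7\to v_5\to v_9$.

The values of $\ell$ are $10,9,8,7$, at which $U$ equals $10,11,12,18$. The budgets $(16,9)$ satisfy (3) at unit speed, although the second one is below $L=10$. They total $25$, whereas the test (1) requires a total of at least $28$.

## IV. Limited Priority Levels

LPF may use as many priority levels as there are subtasks. We first determine the loss of parallel path progression and then the unavoidable loss with $k$ levels.

### A. Parallel Path Progression

**Lemma 7 (Single Level).** Let $L\le E_1$, $C\le f(0)$, and $s=1+\sqrt m$. Then $sf(L/s)\ge C$, and every work-conserving dispatcher serves the instance at speed $s$.

*Proof.* For $x=L/s$ we have $f(x)\ge E_1-x\ge(s-1)x=\sqrt m\,x$. Hence
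$$C\le f(0)\le f(x)+mx\le(1+\sqrt m)f(x).$$
A work-conserving dispatcher is List-FP with a single level and some tie-breaking, so Theorem 2 applies. ∎

**Theorem 8 (Parallel Path Progression).** For $m\ge2$, the test (1) and two-level parallel path progression dispatching both have a speedup factor between $\lfloor\sqrt{m-1}\rfloor$ and $1+\sqrt m$. The lower bound holds for every choice of the path collection.

*Proof.* **Upper Bound.** Lemmas 5 and 7 cover the dispatcher. The inequality $sf(L/s)\ge C$ also implies (1) at speed $s$, if we keep the reservations with $E_p\ge L/s$ and let $\psi$ consist of one longest path.

**Lower Bound.** Let $q=\lfloor\sqrt{m-1}\rfloor$, $s<q$, and $D=1$. Take one budget $1$ and $q^2$ budgets $1/q$. Any remaining budgets are zero. The DAG has no edges. It consists of a unit subtask $z$ and $q^2m$ small subtasks of volume $1/(qm)$. It is feasible, since reservation 1 can execute $z$ and each short reservation can execute $m$ small subtasks.

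Only reservation 1 satisfies $E_p\ge L/s$, and $C=q+1>s$. So the test (1) rejects.

Any path collection covers at most $m$ small subtasks. Thus small subtasks of total volume at least $q-1/q$ have the high priority. Let $z$ lose all ties, and let the short reservations serve during $[1-1/q,1)$. Before this interval, less than $q-1$ work is executed, so $z$ does not start. Within it, $z$ receives at most $s/q<1$ work. ∎

### B. Optimal Use of $k$ Levels

**Theorem 9 ($k$ Levels).** Let $k\ge1$. Priorities may depend on both the DAG and the budgets.

1. If $\sigma>1$ and $\sigma^{2k-1}(\sigma-1)\ge m$, then every feasible instance is served at speed $2\sigma$ by List-FP with at most $k$ levels. In particular, speed $2m^{1/(2k)}+2$ suffices.
2. If $0<s\le m^{1/(2k)}-4$, then some feasible instance is not served at speed $s$ by any assignment with at most $k$ levels.

*Proof.* **Upper Bound.** Define $y_0=L/2$ and
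$$y_i=\min\{y\ge0: f(y)\le\sigma f(y_{i-1}/\sigma)\}.$$
Then $y_i\le y_{i-1}/\sigma$. If $y_i>0$, continuity gives $f(y_i)=\sigma f(y_{i-1}/\sigma)\ge\sigma f(y_{i-1})$. In that case, step $i$ multiplies the ratio $f(y)/y$ by at least $\sigma^2$. Initially this ratio is at least $1$, because $E_1\ge L$.

We claim that $y_k=0$. Otherwise, all $y_i$ with $i\le k$ are positive, and $z=y_{k-1}/\sigma$ satisfies $f(z)\ge\sigma^{2k-1}z$. Then
$$f(0)\le f(z)+mz\le f(z)+(\sigma-1)\sigma^{2k-1}z\le\sigma f(z),$$
which gives $y_k=0$, a contradiction.

Assign level $i$ to $v$ if $2y_i<\ell(v)\le2y_{i-1}$, where level 1 is the highest. If the lowest level on a path $\pi$ is $i$, then $vol(\pi)\le2y_{i-1}$. With $s=2\sigma$, Lemma 5 yields
$$vol(H(\pi))\le U(2y_i)\le2f(y_i)\le s f(2y_{i-1}/s)\le s f(vol(\pi)/s).$$
Thus Theorem 2 applies. The value $\sigma=1+m^{1/(2k)}$ meets the hypothesis.

**Lower Bound.** Let $q=\lfloor m^{1/(2k)}\rfloor-1$, so that $q\ge3$ and $s\le q-2$. Let $D=1$. For $i=0,\dots,k$, *class $i$* consists of $q^{2i}$ independent subtasks of volume $q^{-i}$ and $q^{2i}$ reservations of budget $q^{-i}$. This uses at most $(q+1)^{2k}\le m$ reservations, and the others have budget zero. The instance is feasible, since each subtask has its own reservation.

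The minimum priorities of the $k+1$ classes cannot be strictly decreasing. So for some $i<k$, a subtask $z$ of class $i$ has a priority no higher than that of any of the $N=q^{2i+2}$ subtasks of class $i+1$. Let $z$ lose all ties. Let the reservations of classes $0,\dots,i$ serve during $[0,E_p)$, and the others during $[1-E_p,1)$.

Before $t^*=1-q^{-(i+1)}$, only classes $0,\dots,i$ serve. They contain fewer than $N/(q^2-1)$ reservations, and their total budget is less than $q^{i+1}/(q-1)$. Hence at most $sN/(q-1)$ subjobs of class $i+1$ finish before $t^*$. At least $N/(q-1)>m(t)$ of them are therefore pending at every $t<t^*$, so $z$ does not start before $t^*$. Afterwards it receives at most $sq^{-(i+1)}<vol(z)$ work. ∎

Consequently, any constant factor requires $\Omega(\log m)$ levels. For $0<\varepsilon\le1$, the factor $2+\varepsilon$ is attained with $O(\varepsilon^{-1}\log(2m/\varepsilon))$ levels.

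## V. Arbitrary Online Dispatchers

We now drop the restriction to fixed priorities. The dispatcher may use unlimited computation, and it knows every execution time.

### A. Feasible Instances

Our constructions have one long reservation and very many short ones. To prove feasibility we must handle every supply, which the following lemma reduces to a single pattern.

**Lemma 10 (Wide Window).** Let $E_1=K$ be a positive integer, let $E_2=\dots=E_m=e>0$, and let $m\ge1+2|V|C/e$. Call a time $t$ *wide* if $m(t)\ge|V|$. For every supply, at least one of the following holds.

1. A sequential unit-speed schedule completes the job.
2. There are an integer $0\le a<K$ and an interval $I$ that contains at least $e/(2K)$ wide time, such that reservation 1 serves for $a$ time units before $I$ and for $K-1-a$ after $I$.

*Proof.* Suppose that there is less than $e/2$ wide time. Then at least $(m-1)e/2\ge|V|C$ service arrives at times with $m(t)<|V|$. So $m(t)\ge1$ for at least $C$ time, and the first case holds. Otherwise, cut $[0,D)$ into $K$ intervals, each containing one unit of service of reservation 1, and choose the one with the most wide time. ∎

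A *block* is a set of independent subtasks of a common small volume $\eta$. An edge to or from a block stands for edges to or from all its subtasks. Any number of pending blocks can be completed in $\eta$ wide time.

**Theorem 11 (Budget-Oblivious Dispatchers).** For every $1\le s<2$, there are $G$, $m$, $D$, and finitely many feasible budget vectors such that no budget-oblivious online dispatcher serves all of them at speed $s$.

*Proof.* Choose an integer $r$ with $s(r+3)<2r-1$. Let $\delta_i=(12(r+3))^{-i}$ and $\eta=\delta_{r+1}$. For $i=1,\dots,r$, the DAG has two blocks $A_i,B_i$ of volume 1 each and a connector subtask $d_i$ of volume $\delta_i$. Its edges are
$$A_i\to d_i\qquad\text{and}\qquad d_i\to B_{i'}\quad(i'\le i).$$
The connectors have total volume less than 1. For $j=1,\dots,r$, the system $\mathcal O_j$ has one budget $K=j+3$ and $m-1$ budgets $e_j=\delta_j/2$. Let $D=r+4$, and choose $m$ so that Lemma 10 applies to every $\mathcal O_j$.

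**Feasibility.** Fix $j$ and a supply in the second case of Lemma 10. Let $b=\min\{j,(a-1)^+\}$.

- Before $I$, reservation 1 executes $A_i$ and $d_i$ for $j-b<i\le j$. If $b>0$, this takes at most $b+1\le a$ time.
- The interval $I$ contains at least $\delta_j/(4(r+3))\ge\delta_{j+1}+2\eta$ wide time. In it we complete all remaining blocks $A_i$, then all $d_i$ with $i>j$, and then all $B_i$ with $i>j-b$.
- If $b=j$, nothing remains. Otherwise $a\le b+1$, so reservation 1 serves for at least $j-b+1$ time after $I$. This suffices for the remaining $d_i$ and $B_i$ with $i\le j-b$.

**Adversary.** Let reservation 1 serve alone from time 0. At time $(r-1)/s$, the dispatcher has not completed some block $A_j$. We now select $\mathcal O_j$ and set $\tau=\min\{(r-1)/s,\ j+3\}$. Reservation 1 serves during $[0,j+3)$, and all others serve during $[\tau,\tau+e_j)$.

The dispatcher is budget-oblivious, so it behaves as before until $\tau$, and $A_j$ is incomplete at $\tau$. Since $se_j<\delta_j$, the connector $d_j$ is unfinished at $\tau+e_j$. Reservation 1 must therefore execute all of $B_1,\dots,B_j$ after $\tau$. Its remaining capacity is either zero or
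$$s(j+3)-(r-1)\ \le\ j+(s-1)r+3s-(r-1)\ <\ j .$$
In both cases the job misses its deadline. ∎

Thus LPF is asymptotically optimal among all budget-oblivious dispatchers. Knowing the budgets does not remove the loss entirely.

**Theorem 12 (Known Budgets).** For every $1\le s<3/2$, there is a feasible instance that no online dispatcher serves at speed $s$.

*Proof.* Choose an integer $r$ with $s(2r+3)<3r-1$. A *component of size $c$* is an input block of volume $c$, followed by a connector of volume $\delta=1/(r+1)$, followed by an output block of volume $c$. The DAG is the disjoint union of $r$ components of size 1 and one of size $r$. Take one budget $K=2r+3$ and $m-1$ budgets $e=\delta/2$. Let $\eta=e/(2K)$ and $D=K+1$, and choose $m$ as in Lemma 10.

**Feasibility.** In the second case of Lemma 10, let $b=\min\{2r,(a-1)^+\}$ and select components of total size exactly $b$. Execute their inputs and connectors before $I$. During the wide time of $I$, execute their outputs and all other inputs. If $b<2r$, then at most $2r-b+1\le K-1-a$ work remains, and reservation 1 completes it. If $b=2r$, nothing remains.

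**Adversary.** Reservation 1 serves during $[0,K)$. Let $\tau$ be the first time at which the dispatcher, using this reservation alone, has executed $r-1$ units of the large input. If this never happens, let $\tau=K$. All other reservations serve during $[\tau,\tau+e)$.

If an input is incomplete at $\tau$, its connector is unfinished at $\tau+e$, so its output must be executed by reservation 1. This applies to the large component, and the dispatcher fails if $\tau=K$. Otherwise, reservation 1 must execute $(r-1)+r$ units of the large component, and the whole input or the whole output of each small component. This totals $3r-1>sK$. ∎

### B. Individual Supplies

Definition 1 only considers instances that can be completed under all supplies. A stronger goal is to succeed under each supply under which a clairvoyant dispatcher succeeds. No constant speed achieves this.

The construction forces an initial choice among many identical subtasks. A wrong choice leaves the dispatcher one step behind, and the later supply is arranged so that its extra speed cannot recover this step.

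**Theorem 13 (Individual Supplies).**

1. Let $q\ge12$ be an integer and $m=2q^3$. There are a series-parallel DAG with $O(m^{4/3})$ subtasks, a reservation system with two budget sizes, and a set of its supplies with the following properties. Under each of these supplies, some unit-speed schedule completes the job. Every online dispatcher of speed $s\le q/7$ fails under at least one of them.
2. For any instance, if a unit-speed schedule completes the job under a given supply, then so does every work-conserving dispatcher at speed $1+\sqrt m$.

Adding zero budgets extends the first part to a lower bound of $\Omega(m^{1/3})$ for all large $m$.

*Proof.* For the second part, let $E'_p$ be the total time with $m(t)\ge p$. The same function $m(t)$ arises from a supply of the budgets $E'_p$. The unit-speed schedule shows that $L\le E'_1$ and $C\le\sum_pE'_p$, so Lemma 7 applies. We turn to the first part.

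**Stages and Rounds.** The *stage* $\langle y,z\rangle$ is a DAG consisting of a *head* of volume $y$, followed by a *fan* of $q^3$ independent subtasks of volume $z$ each. The *round* $\langle y,z\rangle$ is a piece of supply consisting of $y$ time units with $m(t)=2$, followed by $z$ time units with $m(t)=m$. At unit speed, a round can execute two stages with the same parameters side by side. At *scale* $h\ge0$ we use
$$\alpha_h=\langle q^h,q^{h-1}\rangle\qquad\text{and}\qquad\beta_h=\langle q^{h+1},q^{h-1}\rangle .$$
Every fan of scale $h$ has total volume $q^{h+2}$.

**DAG.** Juxtaposition denotes series composition of DAGs and concatenation of supplies. Let $G_0=\alpha_0$. Let $G_h$ be the disjoint union of the two *tracks*
$$X_h=G_{h-1}\,\alpha_h\beta_h\alpha_h\beta_h\qquad\text{and}\qquad Y_h=G_{h-1}\,\alpha_h\beta_h\beta_h\alpha_h .$$
Then $G_h$ has $O(2^hq^3)$ subtasks. We call its $2^h$ copies of $G_0$ *leaves*.

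**Supplies.** We attach one supply to each leaf. The leaf of $G_0$ gets the round $\alpha_0$. If a leaf of $G_{h-1}$ has the supply $u$, its copies in $X_h$ and $Y_h$ get
$$u^X=u\,\alpha_h\beta_h\;u\,\alpha_h\beta_h\beta_h\alpha_h\qquad\text{and}\qquad u^Y=u\,\alpha_h\beta_h\;u\,\alpha_h\beta_h\alpha_h\beta_h ,$$
respectively. All supplies for $G_h$ contain the same multiset of rounds. They therefore belong to one reservation system, in which two reservations serve throughout and all others have a common budget. Their length $D_h$ satisfies $D_0=1+1/q$ and
$$D_h=2D_{h-1}+3q^{h+1}+3q^h+6q^{h-1}.$$
Since $q\ge12$, induction gives $D_h\le4q^{h+1}$.

**Clairvoyant Schedule.** The round $\alpha_0$ completes $G_0$. Assume that $u$ can complete $G_{h-1}$.

Under $u^X$, the prefix $u\,\alpha_h\beta_h$ executes all of $X_h$ except its last two stages $\alpha_h\beta_h$. The rest of $u^X$ executes $Y_h$. The first two of the final four rounds also execute the two missing stages.

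Under $u^Y$, the prefix executes all of $Y_h$ except its last two stages $\beta_h\alpha_h$. The rest executes $X_h$. The second and third of the final four rounds also execute the two missing stages.

**Two Blocking Rules.** Consider any schedule at speed $s\le q/7$. Call a fan *untouched* if none of its work has been executed.

- **(R1)** Suppose that a fan $F$ is untouched when a round of scale $h$ begins. Suppose also that $F$ has scale $h$, or that $F$ has scale $h-1$ and the round is $\alpha_h$. Then a head of scale $h$ that succeeds $F$ has received at most $sq^{h-1}$ work by the end of the round. In particular, the fan of this head is still untouched.

  Indeed, the first part of a round $\langle y,z\rangle$ executes at most $2sy<qy\le vol(F)$ work. The head can therefore run only during the second part, which has length $q^{h-1}$. Moreover, $sq^{h-1}<q^h$.

- **(R2)** A head of type $\beta_h$ that has received at most $sq^{h-1}$ work is still unfinished $6q^h$ time units later, whatever the supply.

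  Indeed, $s(q^{h-1}+6q^h)<q^{h+1}$.

The piece of supply $u\,\alpha_h$ has length at most $4q^h+q^h+q^{h-1}\le6q^h$. So (R2) applies to it, and also to a single round $\alpha_h$.

**Induction Hypothesis.** Fix a copy of $G_h$ and one of its leaves, and suppose that the supply begins with the one attached to this leaf. If the fan of the leaf is untouched after the first round, then some fan of scale $h$ in this copy is untouched at time $D_h$. For $h=0$ there is nothing to prove.

**Induction Step.** Let $T_1,\dots,T_4$ be the stages of scale $h$ in the track containing the leaf. After the initial $u$, a fan of scale $h-1$ that precedes $T_1$ is untouched. We apply (R1) to the next two rounds. After $\alpha_h$, the fan of $T_1$ is untouched. After $\beta_h$, the head of $T_2$ has received at most $sq^{h-1}$ work. In both tracks $T_2$ has type $\beta_h$, so by (R2) its fan is still untouched after the following $u\,\alpha_h$. Three rounds remain.

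- **Leaf in $X_h$.** The rounds are $\beta_h\beta_h\alpha_h$. By (R1), the fan of $T_3$ is untouched after the first, and the head of $T_4$ has received at most $sq^{h-1}$ work after the second. Since $T_4$ has type $\beta_h$, (R2) shows that its fan is untouched after the third.
- **Leaf in $Y_h$.** The rounds are $\beta_h\alpha_h\beta_h$. By (R1), the head of $T_3$ has received at most $sq^{h-1}$ work after the first. Since $T_3$ has type $\beta_h$, (R2) shows that its fan is untouched after the second. By (R1), the fan of $T_4$ is untouched after the third.

**Conclusion.** Take $G=G_h$ and $D=D_h$ with $h=\lceil\log_2q\rceil$. This DAG has $O(q^4)$ subtasks. All supplies agree on $[0,1)$, during which the dispatcher executes at most $2s$ work. There are $2^h\ge7s$ leaves, so the head of some leaf receives less than $1/2$. Continue with the supply of this leaf. The rest of the first round adds at most $s/q<1/2$ to this head, so its fan remains untouched. By the induction, the job is unfinished at $D$. ∎

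## VI. Related Work

On dedicated processors, Graham's bound [3] underlies federated scheduling [5]. It has been refined through subtask priorities [4], [6] and through multiple paths [1], [7]. The bound of [7] dominates the dedicated-processor bound of [1] without using priorities. Theorem 9 shows that priorities cannot be dispensed with in the same way on unequal reservations.

Supply functions [8] describe multiprocessor reservations in greater generality. Arora et al. [9] bound greedy DAG schedules under a varying number of processors in terms of $C$ and $L$. Liu and Sanlaville [10] study priority rules for variable processor profiles and special precedence graphs, and Albers and Schmidt [11] study unexpected breakdowns for independent jobs. The recent online lower bounds of Agrawal et al. [12] hide the DAG from the scheduler. In Theorems 12 and 13, only the timing of the supply is hidden.

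Two ingredients have counterparts for processors of different speeds. Lemma 7 uses the balancing idea behind Jaffe's $O(\sqrt m)$ bound [13], which discards slow processors. Geometric classes like those in Theorem 9 are a standard construction in that area. Alemán Espinosa et al. [14] use $k+1$ such classes, with ratio about $m^{1/(2k)}$, for a different problem in stochastic load balancing.

## VII. Conclusion and Future Work

For arbitrary budgets, the speedup factor $\sqrt m+O(1)$ of parallel path progression can be improved to $\Theta(m^{1/4})$ with two priority levels, to $\Theta(m^{1/(2k)})$ with $k$ levels, and to $2-1/m$ with unrestricted fixed priorities. Each of these bounds is optimal for its class. They concern the provisioning of one DAG job, and we have not studied how the reservations are packed onto processors.

Two gaps remain. For online dispatchers that know the budgets, the best factor that holds for all $m$ lies between $3/2$ and $2$. For individual supplies, the required speed lies between $\Omega(m^{1/3})$ and $1+\sqrt m$.
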